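# Uniform Sampling for Participatory Democracies: The Cost of Finding an Approximate Condorcet Winner

Claude

*Autonomous unpublished manuscript*

A platform that asks the public to evaluate many ideas can simply show random pairs of ideas to random participants. The questions are fixed in advance, and all ideas are treated alike. Lee, Goel, Aitamurto and Landemore [2014] proved that with $m$ ideas and fixed $\epsilon$, $O(m\log m)$ such comparisons give an $\epsilon$-Borda ranking. For an $\epsilon$-Condorcet winner they turned to a different, more involved procedure.

This raises a natural question: is the $\epsilon$-Condorcet winner already contained in the data that the simple sampler collects? Counting wins discards a great deal, including who was asked and which rival was shown. A better decoder might use this information, together with the fact that each participant answers from a ranking.

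In this paper we answer the question for every small fixed $\epsilon$, as $m$ grows, under the promise that a Condorcet winner exists. Suppose first that there are $n=m$ participants and $\epsilon\le 1/8$. Then the best decoder needs $\Theta(\sqrt m)$ random comparisons per participant. More generally, the total is $\Theta(m\sqrt n)$ when $m\le n\le m^{2-2/L}$ and $\epsilon\le 1/(2L^2)$, for any integer $L\ge2$. If the record omits who gave each answer, and $n\ge\ln^2m$, the total is nearly quadratic: its exponent is $2-(2+o(1))\sqrt\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$.

We also show that the obstacle disappears when participants rank three random ideas instead of two. For every $n$, $O(m\log m)$ anonymous triples suffice, although most pairs of ideas are then never shown together. Lee et al. suggested from timing data that partial rankings might save a constant fraction of the effort. Under uniform sampling with $n=m$, they reduce the load per participant from order $\sqrt m$ to order $\log m$.

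The closest earlier algorithms design their own questions [Lee et al. 2014][Lee 2015][Saad et al. 2026]. For random ballots of bounded size, the guarantee of Bentert and Skowron [2020] for the Condorcet-consistent Minimax rule estimates each pair separately and needs at least order $m^2$ ballots. Average-error bounds for structured comparison matrices [Shah et al. 2017][Lee and Chen 2025] do not control the one row belonging to the winner. Richer questions are known to identify quantities that single comparisons cannot [Halpern et al. 2024][Ge et al. 2026][Ouaguenouni et al. 2026]. Our target is determined by the pairwise margins, so our separation concerns only the amount of data.

## 1. THREE RECORDS OF A SIMPLE SAMPLER

Each of $n$ participants has a strict ranking of $m\ge3$ ideas. Let $S_v(x,y)$ be $1$ if $x\succ_v y$, $-1$ if $y\succ_v x$, and $0$ if $x=y$. The *margin* $M(x,y)$ is the average of $S_v(x,y)$ over participants, and $M_x=M(x,\cdot)$. A *Condorcet winner* has a positive margin against every other idea. In these terms, the *$\epsilon$-Condorcet winner* of Lee et al. is an idea $x$ with
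$$\#\{y: M(x,y)<-\epsilon\}\le\epsilon(m-1).$$

A *sample* consists of a participant $v$ and ideas $a,b$, drawn independently and uniformly. Its *answer* is $S_v(a,b)$. (Requiring $a\ne b$ changes only constants.) We consider three records of $N$ independent samples.

- The *named record* lists $(v,a,b)$ and the answer. This is everything the sampler of Lee et al. sees.
- The *anonymous record* omits $v$.
- In the *triple record*, a third uniform idea $c$ is also drawn. The record lists $(a,b,c)$ and the participant's ranking of them, and omits $v$.

A *decoder* maps a record to an idea and may use randomness. Let $N_{\rm name}$, $N_{\rm anon}$ and $N_{\rm tri}$ be the least $N$ for which some decoder returns an $\epsilon$-Condorcet winner with probability at least $2/3$, on every profile that has a Condorcet winner.

THEOREM 1.1. *For all $m\ge3$, $n\ge1$ and $\epsilon\in(0,1)$,*
$$N_{\rm name}\le \mathrm{poly}(1/\epsilon)\,(m\sqrt n+m\log m),\qquad N_{\rm tri}\le \mathrm{poly}(1/\epsilon)\,m\log m .$$
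*Algorithm 1 attains both bounds with probability at least $1-1/m$.*

THEOREM 1.2. *For each integer $L\ge2$ there is $c_L>0$ such that, for $0<\epsilon\le1/(2L^2)$, all large $m$ and all $n\ge m$,*
$$N_{\rm name}\ge c_L\,m\min\{\sqrt n,\ m^{1-1/L}\}.$$
*Hence, for fixed such $\epsilon$, $N_{\rm name}=\Theta(m\sqrt n)$ whenever $m\le n\le m^{2-2/L}$.*

THEOREM 1.3. *There are positive functions $\alpha(\epsilon)$ and $\beta(\epsilon)$, both equal to $(2+o(1))\sqrt\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$, such that for fixed $\epsilon\in(0,1/10]$, all large $m$ and all $n\ge\ln^2m$,*
$$\Omega(m^{2-\alpha})\le N_{\rm anon}\le O(m^{2-\beta}\log m),\qquad N_{\rm name}\ge\Omega\big(\min\{m^{2-\alpha},\ m^{1-\alpha/2}\sqrt n\}\big).$$

Since $N_{\rm name}\le N_{\rm anon}$, Theorems 1.1 and 1.3 place $N_{\rm name}$ within a factor $O(m^{\alpha})$ of $m\min\{\sqrt n,m\}$ throughout the range of Theorem 1.3.

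We use three standard facts.

**(F1)** Draw $W$ indices uniformly from a finite set, with or without replacement. Let each draw independently produce a value in $[-1,1]$, with a law depending on the index. The average exceeds its mean by more than $\eta$ with probability at most $e^{-W\eta^2/2}$. Indeed, given the indices, the moment generating function is the exponential of a sum over them. Sampling without replacement does not increase the expectation of a convex function of such a sum [Hoeffding 1963, Theorem 4].

**(F2)** When balls are thrown independently into bins, the indicators that the bins receive at least $k$ balls are negatively associated. Sums of these indicators therefore obey the Chernoff bounds [Dubhashi and Ranjan 1998].

**(F3)** If $\sum_{y,z} A(y,z)s_yt_z\le\eta$ for all sign vectors $s,t$, then $|\sum_{y,z} A(y,z)B(y,z)|\le2\eta$ for every positive semidefinite $B$ with diagonal at most $1$. This is Grothendieck's inequality, used here as in [Guédon and Vershynin 2016].

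## 2. A DECODING ALGORITHM

We normalize all sums over ideas:
$$\langle f,g\rangle=\frac1m\sum_y f(y)g(y),\qquad (Ag)(y)=\frac1m\sum_zA(y,z)g(z),\qquad \langle A,B\rangle=\frac1{m^2}\sum_{y,z}A(y,z)B(y,z).$$
The Frobenius norm $\|A\|_F=\langle A,A\rangle^{1/2}$ then bounds the operator norm. Define the *betweenness matrix*
$$G(y,z)=\mathbb E_{v,w}\,[S_v(w,y)S_v(w,z)],$$
where the participant $v$ and the idea $w$ are uniform. The product is $-1$ exactly when $v$ ranks $w$ between $y$ and $z$. The matrix $G$ lies in the convex set $\mathcal G$ of positive semidefinite matrices with diagonal at most $1$.

Although $G$ averages over $w$, it constrains the margins of every idea, however atypical. This is where we use transitivity.

LEMMA 2.1. *For every idea $x$ and every $g$ with $\|g\|\le1$, we have $\langle M_x,g\rangle^4\le64\langle g,Gg\rangle$.*

PROOF. Put $F_v(w)=\langle S_v(w,\cdot),g\rangle\in[-1,1]$. Then $\langle M_x,g\rangle=\mathbb E_vF_v(x)$ and $\langle g,Gg\rangle=\mathbb E_{v,w}F_v(w)^2$.

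Fix $v$ and let $h=|F_v(x)|$. If $v$ ranks $w$ exactly $j\ge1$ places from $x$, then $\|S_v(w,\cdot)-S_v(x,\cdot)\|^2=(4j-2)/m$. So $|F_v(w)|\ge h/2$ whenever $w$ is within $h^2m/16$ places of $x$. Counting $x$ itself, there are at least $h^2m/16$ such ideas. Thus $\mathbb E_wF_v(w)^2\ge h^4/64$. Average over $v$ and apply Jensen's inequality. ∎

A *wedge* is an observation $(y,z,Z)$ with $Z=S_v(w,y)S_v(w,z)$. Each random triple supplies one. In the named record, a wedge appears when a participant happens to be shown the same first idea twice. Estimating a Gram matrix from such coincidences is familiar from bipartite block models and one-sided matrix completion [Florescu and Perkins 2016][Cao et al. 2023]. Set
$$\gamma=\sqrt{\epsilon^3/8},\qquad \lambda=\gamma^4/2048,\qquad W=\lceil 96m/\lambda^4\rceil,\qquad d=\left\lceil \frac{32\ln(4m^2)}{\lambda\gamma^2}\right\rceil .$$

---

**ALGORITHM 1:** Decoding an approximate Condorcet winner

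**Input**: $W$ wedges, and $2md$ further samples with their answers
**Output**: An idea

1. Let $\hat G(y,z)$ be $m^2/W$ times the sum of $Z$ over the wedges $(y,z,Z)$.
2. Let $\tilde G$ be the point of $\mathcal G$ nearest to $\hat G$ in Frobenius norm.
3. Let $P(y,z)=\sum_je_j(y)e_j(z)$, summed over the vectors of an orthonormal eigenbasis of $\tilde G$ whose eigenvalues are at least $\lambda$.
4. For each idea $x$, take the first $d$ further samples whose first idea is $x$. If they have second ideas $y_i$ and answers $Z_i$, set $\hat M_x=\frac1d\sum_iZ_iP(\cdot,y_i)$.

**return** an idea $x$ minimizing $\|\min(\hat M_x,0)\|$;

---

PROOF OF THEOREM 1.1. There are four failure events below, each of probability at most $1/(4m)$.

*Collecting wedges.* In the triple record, $W$ samples give $W$ independent wedges.

In the named record, split each participant into $\lceil100W/(nm)\rceil$ clones, and attribute each sample to a uniformly random clone of its participant. The number $Q$ of (clone, first idea) bins satisfies $100W\le Q\le nm+100W$. Use $N_1=\lceil8\sqrt{QW}\rceil\le Q$ samples. The expected number of bins hit at least twice is at least
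$$\binom{N_1}2\frac1Q\Big(1-\frac1Q\Big)^{N_1-2}\ge\frac{N_1^2}{4eQ}\ge5W.$$
By (F2), there are at least $W$ such bins except with probability $e^{-W}$. Choose $W$ of them at random, and form a wedge from the first two samples in each. By symmetry the chosen bins are a uniform sample without replacement. The second ideas remain independent and uniform.

*Estimating $G$.* For sign vectors $s,t$, the quantity $\langle\hat G,st^{\top}\rangle$ is an average of the kind in (F1), with mean $\langle G,st^\top\rangle$. So $\langle\hat G-G,st^\top\rangle\le\lambda^2/4$ for all $s,t$, except with probability $4^me^{-3m}$. Since $\tilde G$ is a projection onto a convex set containing $G$, (F3) gives
$$\|\tilde G-G\|_F^2\le\langle\hat G-G,\ \tilde G-G\rangle\le\lambda^2 .$$

*Bias.* The matrix $P$ acts as an orthogonal projection. Any unit vector $g$ with $Pg=0$ has $\langle g,Gg\rangle\le\langle g,\tilde Gg\rangle+\lambda\le2\lambda$. Taking $g$ parallel to $M_x-PM_x$ in Lemma 2.1 gives, for every $x$,
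$$\|M_x-PM_x\|\le(128\lambda)^{1/4}=\gamma/2.$$

*Variance.* Every idea is first in at least $d$ further samples, except with probability $me^{-d/4}$. Given $P$, the terms $Z_iP(\cdot,y_i)$ are independent with mean $PM_x$. Their squared norms are at most
$$P(y_i,y_i)\le\tilde G(y_i,y_i)/\lambda\le1/\lambda.$$
Hence $\mathbb E\|\hat M_x-PM_x\|\le(\lambda d)^{-1/2}\le\gamma/4$. Changing one term changes this norm by at most $2/(d\sqrt\lambda)$. By McDiarmid's inequality, the norm exceeds $\gamma/2$ with probability at most $e^{-\lambda\gamma^2d/32}\le1/(4m^2)$. Take a union bound over $x$.

*Selection.* We now have $\|\hat M_x-M_x\|\le\gamma$ for all $x$. The map $f\mapsto\|\min(f,0)\|$ is $1$-Lipschitz and vanishes on the row of the Condorcet winner. So the output $x$ has $\|\min(M_x,0)\|\le2\gamma$. At most $4\gamma^2m/\epsilon^2=\epsilon m/2\le\epsilon(m-1)$ of its margins are therefore below $-\epsilon$.

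We used $W+2md$ triples, or $O(\sqrt{nmW}+W+md)$ named comparisons. ∎

## 3. HIDING THE WINNER FROM THE NAMED RECORD

Both lower bounds use two *contenders* $x_1,x_2$ and $m'=m-2$ *fillers*, identified with $\mathbb Z_{m'}$. We define two random profiles, called worlds, with the following properties.

**(A)** In world $i$, with probability $1-o(1)$, $x_i$ is the Condorcet winner and no other idea is an $\epsilon$-Condorcet winner.

**(B)** With probability at least $3/4$, the questions in the record are such that the answers have the same conditional law in both worlds.

By (A), a successful decoder identifies a uniformly chosen world with probability at least $2/3-o(1)$. By (B), no decoder does so with probability above $5/8$. Together they show that $N$ samples are too few.

There are two kinds of participants. A *rotating* participant ranks the fillers in cyclic order from a uniform starting point, so that
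$$\mathbb E\,S_v(y,y-j)=-(1-2j/m')\qquad(0<j<m').\tag{1}$$
A *symmetric* participant ranks by utilities. Given the hidden parameters, her filler utilities are independent, continuous and symmetric about zero. The hidden parameters affect how polarizing a filler is, but she prefers either of two fillers with probability $1/2$. Call a comparison of two fillers *lonely* if the utilities involved enter no other answer. Lonely answers are fair coins (or $0$ when $a=b$), independent of the hidden parameters and of all other answers.

Given the fillers' hidden labels, the participants will be independent, or will form independent couples. Since $n\ge\ln^2m$, Hoeffding's inequality puts all margins within $o(1)$ of their conditional expectations, with probability $1-o(1)$. So it suffices to check (A) for expected margins, with constant slack. We ignore rounding errors of order $1/n$.

We now prove Theorem 1.2. The two worlds will differ by a phase that low-order statistics cannot see, a device also used in multi-reference alignment [Bandeira et al. 2020].

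*The profiles.* Let $J=\{0,\dots,\lfloor L/2\rfloor-1\}\subset\mathbb Z_L$, and write
$$\frac1L\sum_{j\in J}e^{-2\pi\mathrm ij/L}=\rho e^{-\mathrm i\phi_0}.$$
Here $\rho=1/(L\sin\frac\pi L)$ for even $L$ and $\rho=1/(2L\sin\frac\pi{2L})$ for odd $L$, so $1/\pi\le\rho\le1/2$. Give each filler an independent uniform label $g(y)\in\mathbb Z_L$.

Half of the participants are rotating. Each puts both contenders above all fillers with probability $(1+\tau)/2$, and below all fillers otherwise, where $\tau=\rho\cos(\pi/L)+1/(5L^2)$. In world $i$ she prefers $x_i$ to the other contender.

The rest are symmetric, and each draws a uniform type $s_v\in\mathbb Z_L$. Her utility for a filler $y$ has a fair sign. Its magnitude is uniform on $(0,1)$ if $g(y)-s_v\in J$, and on $(1,2)$ otherwise. Given $s_v$, her utilities for the contenders are independent signs $\sigma_{v,1},\sigma_{v,2}\in\{\pm1\}$ with
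$$\mathbb E[\sigma_{v,j}\mid s_v]=\cos(2\pi s_v/L+\phi_j),\qquad \phi_1=\phi,\quad\phi_2=\phi+\pi/L.$$
In world $i$ she breaks a tie in favor of $x_i$. World 1 has $\phi=\phi_0+\pi-\pi/L$, and world 2 has $\phi=\phi_0+\pi$.

LEMMA 3.1. *These worlds satisfy (A) for $\epsilon\le1/(2L^2)$.*

PROOF. Averaged over the filler's sign, a symmetric participant's answer $S_v(x_j,y)$ is $\sigma_{v,j}$ if $g(y)-s_v\in J$, and $0$ otherwise. The expected margin of $x_j$ against $y$ is therefore
$$\frac\tau2+\frac\rho2\cos\big(2\pi g(y)/L+\phi_j-\phi_0\big).$$
In world $i$, the cosine for $x_i$ is at least $-\cos(\pi/L)$, so $x_i$ has margin at least $1/(10L^2)$ against every filler. It also beats the other contender, since all rotating participants prefer it and each symmetric participant does so with probability at least $1/2$.

For the other contender, the cosine is $-1$ on the roughly $m/L$ fillers with label $0$. As $1-\cos(\pi/L)\ge4/L^2$, its margin there is at most $(\frac1{10}-\frac2\pi)/L^2<-\epsilon$. Finally, by (1), each filler has margin at most $-1/4$ against about a quarter of the ideas. ∎

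*The questions.* A *filler sample* shows only fillers. A *contender sample* shows one contender and one filler. An *overlap* is a pair of filler samples with the same participant and a common idea.

Let $H$ be the hypergraph whose nodes are the participants and fillers, and in which each overlap joins its participant and its at most three ideas. A contender sample *touches* the component of its participant and the component of its filler. Two contender samples are *linked* if they touch a common component. Call the questions *quiet* if:

1. no sample has a contender in both positions;
2. no contender sample shares both its participant and its filler with a filler sample;
3. no $L$ contender samples form a connected set under linking.

LEMMA 3.2. *Given quiet questions, the answers have the same law in both worlds.*

PROOF. By condition 1, the relative order of the contenders is never queried. So the rotating participants' answers have the same law in both worlds, and it suffices to show that the law of the other answers does not depend on $\phi$. By condition 2, a filler sample in no overlap is lonely, and we discard it.

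Merge components of $H$ whenever a contender sample touches both, and call the resulting sets clusters. Each remaining answer depends only on variables attached to the nodes of one cluster. Hence the clusters are independent. By condition 3, each contains at most $L-1$ contender samples.

Fix a cluster and a pattern of answers on it, and let $R(\phi)$ be the probability of that pattern. Given the labels, types and filler utilities, the answers depend on at most $L-1$ signs $\sigma_{v,j}$. These take their two values with probabilities $(1\pm\cos(2\pi s_v/L+\phi_j))/2$. So $R$ is a trigonometric polynomial of degree at most $L-1$.

Now take the model with parameter $\phi+2\pi/L$ and add $1$ to all labels and types. This yields the model with parameter $\phi$ and changes no ranking. Thus $R$ has period $2\pi/L$. A trigonometric polynomial of degree less than $L$ with this period is constant. ∎

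LEMMA 3.3. *Let $n\ge m$ and $N\le cm\min\{\sqrt n,m^{1-1/L}\}$. If $c=c_L$ is small enough and $m$ is large, the questions are quiet with probability at least $3/4$.*

PROOF. Condition 1 fails with probability at most $4N/m^2=o(1)$. Condition 2 fails with probability at most $N^2\cdot\frac4m\cdot\frac2{nm}\le8c^2$.

For condition 3, we first bound the size $|H(u)|$ of the component of a fixed node $u$. Start a list with $u$. At each step, take the earliest listed node that lies in an overlap containing an unlisted node. Choose such an overlap, and append its at most three unlisted nodes in a fixed order. If $|H(u)|>3t$, this runs for $t$ steps. The list positions used form a nondecreasing sequence in $\{1,\dots,3t\}$, and there are at most $16^t$ such sequences.

Fix the sequence of positions, and let $t\le\sqrt n$. Each step uses at least one new sample. Given the values of the samples already used, the expected number of possible next overlaps is at most
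$$N^2\cdot\frac2m\cdot\frac4{nm}+2t\cdot N\cdot\frac4{nm}\le 8c^2+8c.$$
The first term counts two new samples, one of which contains the prescribed node. The second counts a new sample overlapping an old one. For $c\le1/512$ it follows that
$$\Pr[|H(u)|>3t]\le(256c)^t\le2^{-t}\qquad(1\le t\le\sqrt n).$$
Since $|H(u)|\le2n$ always, $\mathbb E|H(u)|^{L-1}$ is bounded by a constant depending only on $L$. The same bound holds with fewer samples.

Now fix $L$ sample indices. They are all contender samples with probability at most $(4/m)^L$. Given this, their participants and fillers are independent, uniform and independent of $H$. Give a contender sample with participant $v$ and filler $y$ the weight $\omega=|H(v)|+|H(y)|$. Given $H$, a fresh contender sample is linked to it with probability at most $\omega/m'$.

If the $L$ samples are connected, they have a spanning tree rooted at a sample of largest weight. There are $L^{L-1}$ rooted trees. Revealing the samples outward from the root bounds the probability of connectedness by
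$$L^{L-1}\,\mathbb E[(\omega/m')^{L-1}]\le K_L\,m^{1-L},$$
where $K_L$ depends only on $L$. So condition 3 fails with probability at most $K_L(4N/m)^Lm^{1-L}\le K_L(4c)^L$, which is small for small $c$. ∎

Lemmas 3.1–3.3 give (A) and (B), proving the lower bound in Theorem 1.2. Theorem 1.1 supplies the matching upper bound.

## 4. ANONYMOUS RECORDS AND OTHER CROWD SIZES

We now prove Theorem 1.3. Both bounds use the Chebyshev polynomials $T_k$ and the duality between polynomial approximation and moment matching [Wu and Yang 2019]. Aiyer and Shao [2026] use moment matching for a different comparison problem. Recall that $|T_k|\le1$ on $[-1,1]$, and that
$$T_k(1+2\theta)=\cosh\big(k\operatorname{arccosh}(1+2\theta)\big),\qquad \operatorname{arccosh}(1+2\theta)\sim2\sqrt\theta\quad(\theta\downarrow0).\tag{2}$$

*The upper bound.* Let $k$ be the least integer with $1+T_k(1+2\epsilon)\ge8/\epsilon$, and let $\beta=1/k$. By (2), $\beta$ has the stated asymptotics. Put
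$$f(t)=1+T_k(1-2t)=\sum_{j=0}^k f_jt^j.$$
This polynomial is nonnegative on $[-1,1]$, at most $2$ on $[0,1]$, and at least $8/\epsilon$ on $[-1,-\epsilon]$. So $\Phi(x)=\mathbb E_yf(M(x,y))$ is at most $2$ for the Condorcet winner. It is at least $4$ for any idea that is not an $\epsilon$-Condorcet winner.

Suppose the ordered pair $(x,y)$ is sampled at least $k$ times, with first answers $Z_1,\dots,Z_k$. Then $\sum_jf_jZ_1\cdots Z_j$ is an unbiased estimate of $f(M(x,y))$, bounded in terms of $\epsilon$ alone.

Take $N=\lceil Km^{2-1/k}(\ln m)^{1/k}\rceil$. For each $x$, the expected number of such $y$ is at least $(1-o(1))(K^k/k!)\ln m$. Given their number, they form a uniformly random set. For large $K=K(\epsilon)$, (F2) and (F1) show that the average of their estimates is within $1/2$ of $\Phi(x)$ for all $x$, with probability $1-o(1)$. Return the idea with the smallest average.

*Two label distributions.* For the lower bounds, set
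$$p=\epsilon+3\epsilon^2,\qquad \ell_0=p+2p^2,\qquad\theta=\ell_0/(1-\ell_0).$$
From now on let $k$ be the largest integer for which $T:=T_k(1+2\theta)$ satisfies $2/(T+1)\ge3\epsilon$, and let $\alpha=1/(k+1)$. For $\epsilon\le1/10$ we have $k\ge1$. Since $\theta\sim\epsilon$, (2) gives the stated asymptotics.

LEMMA 4.1. *There are distributions $\nu^+$ on $[\ell_0,1]$ and $\nu^-$ on $[0,1]$ with the same first $k$ moments and with $\nu^-(\{0\})\ge3\epsilon$.*

PROOF. The map $A(t)=1-2(t-\ell_0)/(1-\ell_0)$ sends $[\ell_0,1]$ onto $[-1,1]$, and sends $0$ to $1+2\theta$. Choose $t_0<\dots<t_k$ in $[\ell_0,1]$ with $T_k(A(t_j))=(-1)^j$.

Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that $R(0)=\sum_jc_jR(t_j)$ for every polynomial $R$ of degree at most $k$. Taking $R=1$ and $R=T_k\circ A$ gives $\sum c_j=1$ and $\sum|c_j|=T$. So the measures
$$\sum_{c_j>0}c_j\delta_{t_j}\qquad\text{and}\qquad\delta_0+\sum_{c_j<0}|c_j|\delta_{t_j}$$
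have equal moments up to order $k$, and each has mass $(T+1)/2$. Normalize them. ∎

*The profiles.* Split the fillers into two fixed halves, one belonging to each contender. In world $i$, draw independent labels $\ell(y)$ from $\nu^+$ on the half belonging to $x_i$, and from $\nu^-$ on the other half.

There are $q$ rotating participants, where $|q-pn|\le1$ and $n-q$ is even. They put both contenders below all fillers, and in world $i$ they prefer $x_i$ to the other contender.

The others are symmetric and form $r=(n-q)/2$ independent couples. Each couple calls one half *inner* and the other *outer*, by a fair coin. The first member gives the fillers independent fair signs and independent uniform magnitudes, as follows.

| Half | Magnitude with probability $\ell(y)$ (*mild*) | Magnitude otherwise | Utility of its contender |
|---|---|---|---|
| inner | $(0,1)$ | $(1,2)$ | $1$ |
| outer | $(2,3)$ | $(3,4)$ | $3$ |

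The second member negates every filler's utility and keeps the contenders' utilities.

A contender's expected margin is $(1-p)\ell(y)-p$ against a filler in its own half, and $(1-p)/2-p>0$ against a filler in the other half. In world $i$, the contender $x_i$ beats every filler, because $(1-p)\ell_0-p=p^2(1-2p)>0$. It beats the other contender by $p$.

The other contender has margin $-p<-\epsilon$ against at least $(3\epsilon/2-o(1))m$ fillers. Also $p(1-2\epsilon)=\epsilon(1+\epsilon-6\epsilon^2)>\epsilon$. By (1), every filler therefore has margin below $-\epsilon$ against more than an $\epsilon$ fraction of the ideas, with constant slack. This proves (A).

*The anonymous record.* Given the profile and the pairs shown, the answers are independent with means $M(a,b)$. Condition on the rotating participants' starting points and the couples' coins. Each couple cancels on every pair of fillers. So these data determine the margins between fillers, and the margins of each contender against the other's half, identically in both worlds.

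A contender's margin against $y$ in its own half is $(2B_y-q)/n$, where $B_y\sim\mathrm{Bin}(r,\ell(y))$ counts the couples for which $y$ is mild. These counts are independent across $y$. If that pair is sampled at most $k$ times, the probability of any pattern of answers is a polynomial of degree at most $k$ in $B_y$. Its expectation given $\ell(y)$ is a polynomial of degree at most $k$ in $\ell(y)$. By Lemma 4.1, it has the same average in both worlds.

The laws therefore agree unless the contenders are compared with each other, or some filler lies in more than $k$ contender samples. This has probability at most $2N/m^2+m(4N/m^2)^{k+1}$. So (B) holds for $N\le cm^{2-\alpha}$, with a small constant $c$.

*The named record.* Condition as before. A *cell* is a pair consisting of a couple and a filler. Call it *exposed* if its utility enters an answer that is not lonely. Given the labels, the cells' utilities are independent, and the law of each is affine in its filler's label.

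Suppose the contenders are never compared with each other, and every filler lies in at most $k$ exposed cells. Then the probability of any pattern of answers is a polynomial of degree at most $k$ in each label. By Lemma 4.1, the two laws agree.

An exposed cell of $y$ has a *witness* among the samples of its couple. This is either one contender sample containing $y$, or two samples with a common filler, the first of which contains $y$. The expected number of witnesses for $y$, summed over couples, is at most
$$\xi=\frac{4N}{m^2}+\frac{16N^2}{nm^2}.$$
Witnesses for different couples use different samples, and the samples are independent. So some filler lies in $k+1$ exposed cells with probability at most $m\xi^{k+1}$.

If $N\le c\min\{m^{2-\alpha},m^{1-\alpha/2}\sqrt n\}$, this probability is at most $(4c+16c^2)^{k+1}$. The contenders are compared with probability $o(1)$. Hence (B) holds for small $c$, which completes the proof of Theorem 1.3. ∎

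## 5. FURTHER OBSERVATIONS

*The accuracies used in Finland.* Lee et al. report their Borda experiments at $\epsilon=0.1$ and $\epsilon=0.05$. Our lower bounds for the Condorcet problem cover both values. At $\epsilon=0.05$, Theorem 1.2 gives $N_{\rm name}=\Theta(m\sqrt n)$ for $m\le n\le m^{4/3}$, and Section 4 gives $N_{\rm anon}=\Omega(m^{13/7})$.

*One shared idea is enough.* Algorithm 1 uses only two of the three comparisons in a triple. A platform that shows only pairs obtains the same $O(m\log m)$ bound by keeping one idea on screen for two consecutive questions and storing the two answers together.

*What remains open.* The dependence on $\epsilon$ in Theorem 1.1 is far from practical. For triples, the proof uses $O(\epsilon^{-24}m+\epsilon^{-9}m\log m)$ samples, and we have not tried to optimize it. For $n<m$ and for $n$ near or above $m^2$, we determine $N_{\rm name}$ only up to a small power of $m$. The exponent of $N_{\rm anon}$ is determined only asymptotically as $\epsilon\to0$.

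In summary, independent random pairs are enough for the Borda rule at near-linear cost, but in a crowd at least as large as the list of ideas no decoder makes them enough for an accurate Condorcet approximation. Adding a third idea to each question restores the near-linear cost.
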